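\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Ac}{\mathsf{Ac}}
\newcommand{\pos}{\mathsf{V}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\CK}{\mathsf{C}_G}
\newcommand{\X}{\mathsf{X}}
\newcommand{\CGS}{\mathcal{G}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\kd}{\mathsf{kd}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\langCK}{\lang^{\mathsf{C}}}
\newcommand{\acc}{\trianglelefteq}

\title{Short Proofs for Knowledge and\\ Common Knowledge of Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

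\begin{document}

\maketitle

\begin{abstract}
Sierra Miranda and Studer established two main results about their logic for
knowledge of strategies. In their binary consensus scenario, an agent's
decision is common knowledge exactly when her strategy is. Further, model
checking is decidable for formulas without common knowledge operators (at
effectively given states). We give short, self-contained proofs of both.
Decidability follows from a single induction that turns each formula into a
finite Boolean condition on strategies and on the information about them. No
truncation lemma and no bound on the length of histories is needed.
\end{abstract}

\section{Introduction}

What an agent learns from observing a play depends on what she knows about the
strategies behind it. Hence an epistemic logic for games has to settle who is
informed about whose strategy. Belardinelli et al.~\cite{BKLMMR} make this a
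parameter of the semantics by giving each agent a set of agents whose
strategies she knows.

Sierra Miranda and Studer~\cite{SMS} extend this idea to higher-order
knowledge. Their states carry an \emph{information perspective}, which is a
possibly infinite set of sequences of agents. They obtain two main results.
The first says that, in a binary consensus scenario, common knowledge of an
agent's strategy is necessary and sufficient for common knowledge of her
decision \cite[Theorems~29 and~30]{SMS}. Necessity is shown through a hierarchy
of nested knowledge formulas, and sufficiency by an induction on paths.

The second result is that model checking is decidable for the language $\lang$
with individual knowledge and a next-operator \cite[Corollary~32]{SMS}. It
rests on a truncation lemma \cite[Lemma~31]{SMS}: perspectives that agree on
short sequences satisfy the same formulas of small knowledge depth. This lemma
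is proved by a nested induction that transfers witnesses from one perspective
to another. A second argument bounds the length of the relevant histories, and
the two bounds together reduce the problem to finitely many states. We are not
aware of other proofs of either result.

\textbf{Contribution.}
We prove both results directly from the definitions. For consensus, we
streamline the argument of~\cite{SMS}. The accessibility steps are the ones
used there, but the hierarchy of formulas and the case distinctions disappear:
a sequence that is missing from the perspective spells out a path to a
counterexample. The proof applies to any finite set of agents and any group.

For model checking, we take a different route. Only two conditions in the
definition of accessibility involve infinite data, and we write down their
general solution. After substituting it into the truth definition, each
knowledge operator becomes a finite conjunction. This one step replaces the
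truncation lemma, the bound on histories, and the reduction to finitely many
states. It yields an algorithm for $\lang$ that only needs to query the given
strategies and the given perspective. The truncation lemma then comes as a
by-product, with its bound improved by one.

Reading knowledge as Boolean quantification is a known idea. Van Benthem et
al.~\cite{BEGS} use it for symbolic model checking over a finite set of
variables. Herzig, Lorini, and Maffre~\cite{HLM} reduce knowledge to Boolean
combinations of higher-order observation atoms, which resemble the sequences in
an information perspective. We adapt this idea to the semantics of~\cite{SMS},
without using any result from these papers. The union $\I[a]\cup\J$ in our
substitution also occurs in the proof of \cite[Lemma~31]{SMS}, where it serves
to transfer a witness.

\section{The model}

All notions in this section are those of~\cite{SMS}. Fix a finite set $\Ag$ of
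agents and a countable set $\Prop$ of atomic propositions.

\begin{definition}
A \emph{concurrent game structure} $\CGS$ consists of finite non-empty sets
$\Ac$ of actions and $\pos$ of positions, a transition function
$\E:\pos\times\Ac^{\Ag}\to\pos$, a valuation $\ell:\pos\to\mathcal{P}(\Prop)$,
and, for each agent $a$, equivalence relations on $\pos$ and on $\Ac$, both
written $\sim_a$. The elements of $\Ac^{\Ag}$ are called \emph{joint actions}.
\end{definition}

\begin{definition}
A \emph{history} is an alternating sequence
$\rho=u_0\gamma_1u_1\ldots\gamma_nu_n$ of positions and joint actions in which
$u_{i+1}=\E(u_i,\gamma_{i+1})$ for all $i<n$. We write $\rho_{\leq i}$ for its
prefix $u_0\gamma_1\ldots\gamma_iu_i$ and $\last(\rho)$ for $u_n$. For a joint
action $\gamma$, the history $\rho\gamma$ extends $\rho$ by $\gamma$ and
$\E(u_n,\gamma)$. The relation $\sim_a$ is lifted componentwise to joint actions
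and then to histories. Histories of different lengths are never related.
\end{definition}

\begin{definition}
A \emph{strategy} is an arbitrary function from histories to actions. An
\emph{assignment} $\chi$ gives each agent $b$ a strategy $\chi(b)$. We set
$\X^\chi\rho:=\rho\gamma$ where $\gamma(b):=\chi(b)(\rho)$ for all agents $b$.
\end{definition}

By a \emph{word} we mean a finite sequence of agents in which adjacent symbols
differ. For $G\subseteq\Ag$, let $G^{\geq n}$ be the set of words over $G$ with
at least $n$ symbols. For an agent $a$ and a word $w$, we let $a\cdot w$ be $w$
if $w$ begins with $a$, and $aw$ otherwise.

\begin{definition}
An \emph{information perspective} is an arbitrary set
$\I\subseteq\Ag^{\geq 2}$. For an agent $a$, we put
$\I_a:=\{a\}\cup\{b\in\Ag \mid ab\in\I\}$ and
\begin{equation}\label{eq:shift}
\I[a]:=\{w\in\Ag^{\geq 2} \mid a\cdot w\in\I\}.
\end{equation}
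\end{definition}

Thus $\I_a$ lists the agents whose strategies $a$ knows, and $\I[a]$ is what
$a$ knows about the perspective. In~\cite{SMS}, the set $\I[a]$ is written as a
union of two sets, which correspond to the two cases of $a\cdot w$.

\begin{definition}
A \emph{state} $(\chi,\I,\rho)$ consists of an assignment, an information
perspective, and a history $\rho=u_0\gamma_1u_1\ldots\gamma_nu_n$. It is
\emph{$a$-consistent} if
\begin{equation}\label{eq:con}
\bigwedge_{b\in\Ag}\ \bigwedge_{i<n}
\bigl(b\in\I_a \ \to\ \chi(b)(\rho_{\leq i})=\gamma_{i+1}(b)\bigr).
\end{equation}
We write $(\chi,\I,\rho)\acc_a(\chi',\I',\rho')$ if both states are
$a$-consistent, $\rho\sim_a\rho'$, and
\begin{equation}\label{eq:acc}
\chi'(b)=\chi(b)\text{ for all }b\in\I_a
\qquad\text{and}\qquad
\I[a]\subseteq\I'.
\end{equation}
A \emph{$G$-path} is a chain of one or more steps $\acc_x$, each with $x\in G$.
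\end{definition}

\begin{definition}
The language $\langCK$ is generated by
\[
\phi::=p\mid\bot\mid\phi\to\phi\mid\X\phi\mid\K_a\phi\mid\CK\phi
\]
with $p\in\Prop$, $a\in\Ag$, and $G\subseteq\Ag$. Its fragment without the
operators $\CK$ is called $\lang$. At a state $Z=(\chi,\I,\rho)$, the Boolean
connectives have their classical meaning, and
\begin{enumerate}
\item $\CGS,Z\Vdash p$ iff $p\in\ell(\last(\rho))$,
\item $\CGS,Z\Vdash\X\phi$ iff $\CGS,(\chi,\I,\X^\chi\rho)\Vdash\phi$,
\item $\CGS,Z\Vdash\K_a\phi$ iff $\CGS,Z'\Vdash\phi$ whenever $Z\acc_aZ'$,
\item $\CGS,Z\Vdash\CK\phi$ iff $\CGS,Z'\Vdash\phi$ whenever a $G$-path leads
from $Z$ to $Z'$.
\end{enumerate}
\end{definition}

\section{Common knowledge}

Fix an agent $a$ and a group $G\subseteq\Ag$, and let
\[
W:=\{wa \mid w\in G^{\geq 1}\text{ and $w$ does not end in $a$}\}.
\]
Following~\cite{SMS}, we say that $a$'s strategy is \emph{common knowledge}
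among $G$ in the perspective $\I$ if $W\subseteq\I$. For $G=\{a,b\}$, we have
$W=\{ba,aba,baba,\ldots\}$.

In the consensus scenario, the input values $0$ and $1$ have been exchanged,
and $a$ now privately decides for one of them. This is modeled by the structure
$\CGS_3$ with actions $\alpha,\beta$ and positions $v_1,v_2,v_3$. From $v_1$,
the game moves to $v_2$ if $a$ plays $\alpha$ and to $v_3$ if she plays
$\beta$, whatever the other agents do. It then stays there. The proposition
$p$, meaning that $a$ has decided for $0$, holds only at $v_2$. The relation
$\sim_a$ is equality. Each agent $b\neq a$ can tell $v_1$ from the other
positions but has $v_2\sim_bv_3$ and $\alpha\sim_b\beta$.

Let $\chi$ be an assignment with $\chi(a)(v_1)=\alpha$ and let
$\rho:=\X^\chi v_1$. This history is written $v_1\alpha v_2$ in~\cite{SMS}.
Theorems~29 and~30 of that paper are the two directions of the following
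statement for $\Ag=G=\{a,b\}$.

\begin{theorem}\label{th:consensus}
For every information perspective $\I$, we have
\[
\CGS_3,(\chi,\I,\rho)\Vdash\CK p
\quad\text{iff}\quad
W\subseteq\I.
\]
\end{theorem}
\begin{proof}
Suppose a word $x_1\cdots x_nba\in W$, where $n\geq 0$, is missing from $\I$.
By~\eqref{eq:shift}, the word $ba$ is missing from $\J:=\I[x_1]\cdots[x_n]$, so
$a\notin\J_b$. Obtain $\chi'$ from $\chi$ by letting $a$ always play $\beta$,
and set $\rho':=\X^{\chi'}v_1$. Then $\rho\sim_b\rho'$ and
\[
(\chi,\I,\rho)\acc_{x_1}(\chi,\I[x_1],\rho)\acc_{x_2}\cdots
\acc_{x_n}(\chi,\J,\rho)\acc_b(\chi',\J[b],\rho').
\]
Here each state is consistent for all agents since its history is generated by
its assignment. The last state falsifies $p$, so $\CK p$ fails.

Now suppose $W\subseteq\I$. For $x\in G$, the set $W$ is closed under
$w\mapsto x\cdot w$, and it contains $xa$ unless $x=a$. Hence for every
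perspective $\J$,
\begin{equation}\label{eq:inv}
W\subseteq\J
\quad\text{implies}\quad
W\subseteq\J[x]\ \text{ and }\ a\in\J_x.
\end{equation}
By~\eqref{eq:acc} and~\eqref{eq:inv}, each step of a $G$-path from
$(\chi,\I,\rho)$ keeps $W$ in the perspective and leaves $a$'s strategy
unchanged. The history remains a single move from $v_1$, as all agents
recognize $v_1$. The last state is $x$-consistent for some $x\in G$, so
by~\eqref{eq:inv}, the action of $a$ in its history is $\chi(a)(v_1)=\alpha$.
Thus it satisfies~$p$.
\end{proof}

\section{Model checking}

We return to an arbitrary structure $\CGS$ and treat $\chi$ and $\I$ as
variables.

\begin{definition}
A \emph{test} $\theta(\chi,\I)$ is a finite Boolean combination of $\top$,
$\bot$, and atoms of the forms
\[
w\in\I \qquad\text{and}\qquad \chi(b)(h)=c,
\]
each with a fixed word $w\in\Ag^{\geq 2}$, or a fixed agent $b$, history $h$,
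and action $c$.
\end{definition}

The statement $b\in\I_a$ is a test: it is $\top$ if $b=a$ and $ab\in\I$
otherwise. Hence, for a fixed history $\rho$, the consistency
condition~\eqref{eq:con} is a test, which we call $\con_a^\rho$. We show that
every $\lang$-formula can be expressed in this way.

\begin{theorem}\label{th:test}
From a concurrent game structure $\CGS$, a history $\rho$, and an
$\lang$-formula $\phi$, one can compute a test $\phi^\rho$ such that for all
$\chi$ and $\I$,
\[
\CGS,(\chi,\I,\rho)\Vdash\phi
\quad\text{iff}\quad
\phi^\rho(\chi,\I)\text{ is true.}
\]
\end{theorem}
\begin{proof}
We use induction on $\phi$, for all histories at once. We let $p^\rho$ be
$\top$ if $p\in\ell(\last(\rho))$ and $\bot$ otherwise. Further, we set
$\bot^\rho:=\bot$, $(\psi_1\to\psi_2)^\rho:=\psi_1^\rho\to\psi_2^\rho$, and
\[
(\X\psi)^\rho:=\bigvee_{\gamma\in\Ac^{\Ag}}
\Bigl(\psi^{\rho\gamma}\land\bigwedge_{b\in\Ag}\chi(b)(\rho)=\gamma(b)\Bigr).
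\]
These clauses restate the truth definition.

Case $\phi=\K_a\psi$. The pairs $(\chi',\I')$ that satisfy~\eqref{eq:acc} are
exactly those of the form
\begin{equation}\label{eq:solve}
\chi'(b)=
\begin{cases}
\chi(b)&\text{if $b\in\I_a$,}\\
\tau(b)&\text{otherwise,}
\end{cases}
\qquad\qquad
\I'=\I[a]\cup\J
\end{equation}
for an arbitrary assignment $\tau$ and an arbitrary perspective $\J$. Indeed,
\eqref{eq:solve} implies~\eqref{eq:acc}, and conversely we may take
$\tau:=\chi'$ and $\J:=\I'$. By I.H., the formula $\K_a\psi$ therefore holds at
$(\chi,\I,\rho)$ iff for all $\tau$ and $\J$, we have
\begin{equation}\label{eq:K}
\bigwedge_{\rho'\sim_a\rho}
\Bigl(\bigl(\con_a^\rho(\chi,\I)\land\con_a^{\rho'}(\chi',\I')\bigr)
\to\psi^{\rho'}(\chi',\I')\Bigr).
\end{equation}
This conjunction is finite and computable since each $\rho'$ has the length of
$\rho$. Using~\eqref{eq:shift} and~\eqref{eq:solve}, we eliminate $\I'$ and
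$\chi'$ from it by replacing
\begin{align*}
w\in\I' &\quad\text{with}\quad a\cdot w\in\I\ \lor\ w\in\J,\\
\chi'(b)(h)=c &\quad\text{with}\quad
\bigl(b\in\I_a\land\chi(b)(h)=c\bigr)\lor
\bigl(b\notin\I_a\land\tau(b)(h)=c\bigr).
\end{align*}
The result mentions finitely many values $\tau(b)(h)$ and finitely many
statements $w\in\J$. Since $\tau$ and $\J$ are arbitrary, every choice of
actions for the former and truth values for the latter is realized. Each of
these finitely many choices turns~\eqref{eq:K} into a test in $\chi$ and $\I$.
We let $(\K_a\psi)^\rho$ be the conjunction of these tests.
\end{proof}

The \emph{model checking problem} asks, given $\CGS$, a state
$(\chi,\I,\rho)$, and a formula $\phi$, whether
$\CGS,(\chi,\I,\rho)\Vdash\phi$. The objects $\chi$ and $\I$ may be infinite,
and \cite{SMS} leaves their representation implicit. We only assume that they
are \emph{effectively given}, meaning that one can obtain each value
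$\chi(b)(h)$ and decide each statement $w\in\I$. This may be done by finite
tables, by programs, or by oracles. Evaluating the test $\phi^\rho$ now gives
the decidability result of~\cite{SMS}.

\begin{corollary}\label{c:mc}
The model checking problem for $\lang$-formulas at effectively given states is
decidable.
\end{corollary}

\begin{example}\label{ex:test}
We compute $(\K_b\X p)^{v_1}$ in $\CGS_3$ for $b\neq a$. The test
$(\X p)^{v_1}$ is equivalent to $\chi(a)(v_1)=\alpha$. The only history
$\rho'\sim_bv_1$ is $v_1$, and $\con_b^{v_1}$ is an empty conjunction. After
the substitution, \eqref{eq:K} is thus equivalent to
\[
\bigl(ba\in\I\land\chi(a)(v_1)=\alpha\bigr)\lor
\bigl(ba\notin\I\land\tau(a)(v_1)=\alpha\bigr).
\]
The conjunction over $\tau(a)(v_1)\in\{\alpha,\beta\}$ simplifies to
$ba\in\I\land\chi(a)(v_1)=\alpha$. That is, $b$ foresees the decision $0$ iff
she knows $a$'s strategy and this strategy chooses $0$.
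\end{example}

We did not need the truncation lemma, but we can read it off from the tests.
Let $\kd(\phi)$ be the maximal nesting depth of knowledge operators in $\phi$.
The following is \cite[Lemma~31]{SMS} with $\kd(\phi)+1$ in place of
$\kd(\phi)+2$.

\begin{corollary}
Let $\phi$ be an $\lang$-formula. If two perspectives $\I$ and $\I'$ contain
the same words of length at most $\kd(\phi)+1$, then for all $\CGS$, $\chi$,
and $\rho$,
\[
\CGS,(\chi,\I,\rho)\Vdash\phi
\quad\text{iff}\quad
\CGS,(\chi,\I',\rho)\Vdash\phi.
\]
\end{corollary}
\begin{proof}
Only the clause for $\K_a$ introduces or changes words. Since $a\cdot ab=ab$,
each word in $(\K_a\psi)^\rho$ is either of the form $ab$ or of the form
$a\cdot w$ with $w$ occurring in some $\psi^{\rho'}$. By induction, all words
in $\phi^\rho$ have length at most $\kd(\phi)+1$. Hence $\phi^\rho(\chi,\I)$
and $\phi^\rho(\chi,\I')$ have the same truth value.
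\end{proof}

Example~\ref{ex:test} shows that the bound cannot be lowered to $\kd(\phi)$.

\section{Conclusion}

We gave direct proofs of the consensus theorems of~\cite{SMS} and of the
decidability of model checking for $\lang$ at effectively given states. The
latter reduces to one substitution followed by a finite conjunction. The
resulting test describes all assignments and perspectives under which a formula
holds at a given history.

Two questions raised in~\cite{SMS} lie outside this argument. The first is
model checking for $\langCK$. By Theorem~\ref{th:consensus}, the truth of
$\CK p$ can depend on infinitely many words, so no finite test expresses it.
The second concerns the semantics that admits only truthful, that is,
suffix-closed, perspectives. There the statements $w\in\J$ can no longer be
given truth values independently.

\end{document}
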